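\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newenvironment{pf}{\par\noindent{\em Proof: }}{\hfill$\square$\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mac}{\mathrm{mac}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Binary Causal-Adversary Channels\\ with a Fixed Probability of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal jammer reads a binary codeword as it is sent and may flip a $p$-fraction
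of its bits. The capacity $C(p)$ of this channel under vanishing error is known.
It falls below $1-H(p)$ at $p_0\approx0.0804$ and reaches zero at $p=1/4$.
We determine, up to constants depending on $p$, what is gained by allowing a fixed
error probability $\eta$, when messages are uniform and the encoder may use private
randomness. For $p_0<p\le1/4$ the optimal rate is $C(p)+\Theta(\eta^{3/2})$.
Equivalently, the least error probability of long codes of rate $C(p)+\delta$ is
$\Theta(\delta^{2/3})$. The threshold on $p$ for communication at positive rate is
$1/4+\Theta(\eta^{3/2})$. Thus any fixed error probability, however small, permits a
positive rate beyond the Plotkin point, where a jammer who sees the whole codeword
in advance forces error probability $1/2-o(1)$.
\end{abstract}

\section{Introduction}

Alice sends a message $u$ to Bob using a binary codeword $\bx=(x_1,\dots,x_n)$.
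Between them sits Calvin, who knows the code and may flip $pn$ bits. Calvin is
{\em causal}: he must deal with $x_i$ before he sees $x_{i+1}$. Alice may toss
private coins, but she shares no secret with Bob.

Langberg, Jaggi and Dey~\cite{LJD} proved that Calvin can hold the rate down to
$(1-4p)^+$. Their attack waits, draws a second codeword consistent with the bits
seen so far, and pushes the transmission towards it. It is guaranteed to succeed
only with small probability. At rate $(1-4p)^++\delta$ the error probability
obtained in~\cite{LJD} is $\delta/(512p)$ for deterministic encoders, and
$1/\poly(n)$ for probabilistic ones. Later work found the capacity
$C(p)$~\cite{DJLS,CJL}, but there too the guaranteed error probability tends to zero
with the excess rate $\delta$.

One may suspect that this is a weakness of the analysis. Above the capacity of a
binary symmetric channel, the error probability tends to one~\cite{Wolf}. An
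{\em omniscient} jammer, who knows $\bx$ in advance, forces error probability
$1/2-o(1)$ at every positive rate once $p>1/4$. Can a better causal attack do the
same?

We show that for probabilistic encoders it cannot, and we find how far the error
bounds can be improved. For $p_0<p\le1/4$, where $p_0\approx0.0804$, Calvin can
force error probability $\Omega(\delta^{2/3})$ at rate $C(p)+\delta$, and there are
codes against which he can force only $O(\delta^{2/3})$. In particular, at $p=1/4$,
where the rate bound of~\cite{LJD} is tight, its linear dependence on $\delta$
improves to $\delta^{2/3}$ for all encoders, and no further for probabilistic ones.

Our codes also work slightly beyond $p=1/4$. It was observed in~\cite{LJD} that causal
and omniscient jammers give the same capacity in this range, namely zero. That
agreement relies on the error probability tending to zero. For every fixed error
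probability below $1/2$, the two jammers differ on an interval of values $p>1/4$.

\section{Model}

We write bits as $\pm1$. Hamming distance is $d(\cdot,\cdot)$, logarithms are binary,
$H$ is the binary entropy function, $[i]=\{1,\dots,i\}$, and $\bx^i=(x_1,\dots,x_i)$.

\noindent{\bf Alice:} Her message $u$ is uniform on a set of size
$\lceil2^{Rn}\rceil$, where $R$ is the {\em rate}. A {\em probabilistic} encoder maps
$u$ and private randomness to $\bx\in\{\pm1\}^n$. A {\em deterministic} encoder uses
no randomness.

\noindent{\bf Calvin/Channel:} Calvin chooses the output $y_i$ as a function of $\bx^i$
and his own randomness. He has {\em budget} $B$ if $d(\bx,\by)\le B$ always.

\noindent{\bf Bob:} He outputs an estimate of $u$ from $\by$, possibly at random.

\noindent{\bf Code parameters:} The {\em error probability} of a code is the
probability that Bob's estimate is not $u$, maximized over Calvin's strategies.
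For $\eta\in(0,1)$, let $C_\eta(p)$ be the supremum of the rates at which, for all
large $n$, some code has error probability at most $\eta$ against budget $pn$.
The usual capacity is $C(p)=\lim_{\eta\to0}C_\eta(p)$.

\noindent{\bf Remark:} In~\cite{LJD} probabilistic codes may have non-uniform messages
of entropy $Rn$. We exclude this. For fixed $\eta$ it would give a positive rate with
no communication, by putting mass $1-\eta$ on one message.

\section{Related work and our results}

Dey, Jaggi, Langberg and Sarwate~\cite{DJLS} strengthened the attack of~\cite{LJD} by
adding random noise during the waiting phase. Chen, Jaggi and Langberg~\cite{CJL} gave
matching codes. To state the resulting capacity, let $\kappa\approx0.879$ be the
minimum of $(1-H(t))/(1-4t)$ over $t\in[0,1/4)$, attained at $p_0\approx0.0804$.
By strict convexity,
\begin{equation}\label{eq:tangent}
1-H(t)\ge\kappa(1-4t)\quad(0\le t\le 1/2),\qquad\text{with equality only at }t=p_0.
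\end{equation}
Then $C(p)=1-H(p)$ for $p\le p_0$, and $C(p)=\kappa(1-4p)^+$ for $p\ge p_0$.
For $p\in(p_0,1/4]$ we put
\begin{equation}\label{eq:alpha}
\alpha=\frac{1-4p}{1-4p_0}\in[0,1),\qquad\text{so that}\qquad
C(p)=\alpha(1-H(p_0)),\quad p=\alpha p_0+\frac{1-\alpha}4 .
\end{equation}

At rate $C(p)+\delta$, the error probability proved in~\cite{DJLS} for probabilistic
encoders is $\delta^{O(1/\delta)}$. That converse, and its extension to general
alphabets~\cite{ZJLS}, rest on the Plotkin bound~\cite{Plotkin}, which guarantees that
two independent codewords are close enough only with probability $\Omega(\delta)$.
In the other direction,~\cite{LJD} notes that guessing from a decoded list achieves
rates near $1-H(p)$ with success probability bounded away from zero. This gives no
guarantee of error below $1/2$. Capacities that depend on $\eta$ are known for jammers
constrained only in expectation~\cite{CN}, whereas our budget is strict. Recent work on
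authentication against causal jammers~\cite{BPDK} allows Bob to reject, whereas ours
must decode. We know of no earlier codes exceeding $C(p)$ with error probability below
$1/2$.

\begin{theorem}[Codes]\label{the:codes}
For every $p\in(p_0,1/4]$ there is $c>0$ with the following property. For every
$\eta\in(0,1)$ and all large $n$, there is a probabilistic code of rate at least
$C(p)+c\eta^{3/2}$ with error probability at most $\eta$ against budget
$(p+c\eta^{3/2})n$. The error bound holds for each message, even if Calvin knows it.
\end{theorem}

\begin{theorem}[Attack]\label{the:attack}
For every $p\in(p_0,1/4]$ there is $c'>0$ with the following property. For every
$\delta\in(0,1]$ and $\rho\in[0,1/4]$ and all large $n$, every code of rate at least
$C(p)+\delta$, deterministic or probabilistic, has error probability at least
$c'(\delta+\rho)^{2/3}$ against budget $(p+\rho)n$.
\end{theorem}

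\begin{corollary}
For $p\in(p_0,1/4]$ and $\eta\in(0,1)$, we have $C_\eta(p)=C(p)+\Theta(\eta^{3/2})$,
with constants depending only on $p$. Also
$\sup\{p:C_\eta(p)>0\}=1/4+\Theta(\eta^{3/2})$.
\end{corollary}

The restriction $p>p_0$ is necessary. Calvin can imitate a binary symmetric channel
of any crossover probability below $p$. Its strong converse~\cite{Wolf} gives
$C_\eta(p)\le1-H(p)$ for $p\le1/2$, and so $C_\eta(p)=C(p)$ for $p\le p_0$.

We will use a simple observation. Replace a randomized decoder by the deterministic one
that outputs a message if the former does so with probability above $1/2$, and fails
otherwise. This at most doubles the error probability. The observation also gives the
statement about omniscient jammers made above. Call a codeword of $u$ safe if every
word within distance $pn$ of it is decoded to $u$. Safe codewords of distinct messages
are more than $2\lfloor pn\rfloor$ apart. For $p>1/4$ the Plotkin bound therefore
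allows only $O(1)$ messages to have one.

\subsection{Outline of proof techniques}

{\em The codes.} We start from the chunked random codes of~\cite{CJL}. Slightly above
capacity they fail only narrowly, so a little extra distance between the true codeword
and Calvin's fake one would rescue them. To supply it, Alice appends a {\em label} that
encodes a random point $e$ and a random line $S$ of the plane $\F_q^2$. Two labels have
relative distance $1/2+\Omega(q^{-3/2})$, unless they have the same point, have the
same line, or the point of one lies on the line of the other. We arrange that Calvin
can exploit these exceptions only with probability $O(1/q)$. This gives the exponent
$3/2$.

Alice announces $e$ long before $S$. Calvin must then commit to a short list of fake
points before he sees $S$, which handles incidences. To stop him from copying $e$ or
$S$, Alice uses each as an authentication key before she discloses it. Delayed
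disclosure is the idea of the Guy Fawkes protocol~\cite{Fawkes}. The reduction to keys
of constant length, by letting shorter keys authenticate longer ones, comes from
Gemmell and Naor~\cite{GN} and Naor, Segev and Smith~\cite{NSS}. A chain of such keys
would not suffice here, since Calvin could jam its shortest round at negligible cost.
We arrange the keys in a tree, so that he would have to jam a constant fraction of all
rounds. Hashing to distinguish the messages in a list appears in~\cite{Lang}.

{\em The attack.} After the noise phase of~\cite{DJLS}, we consider words that follow
one codeword up to some time and then switch to another. Each close pair of codewords
gives two such words, and on each of them Bob errs for at least one of the two messages.
Suppose his error probability is $\eta$. Close pairs then have probability $O(\eta)$,
which is in essence the bound of~\cite{LJD}. We use two more facts. First, Calvin may
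choose the fake codeword adaptively. The classical form of Kitaev's coin-flipping
inequality (see~\cite{ABDR}) then shows that pairs in which each codeword defeats the
other by the same attack have probability $O(\eta^2)$. Second, a fake codeword that is
used only late may be chosen late. Roughly, these facts show that the codewords
defeated by a given one have mass $O(\eta)$ and average mutual correlation $O(\eta)$.
Their weighted sum then has length $O(\eta^{3/2})$. A similar exponent, for a similar
geometric reason, occurs for nearly orthogonal vectors~\cite{Alon}. Most of the
technical work is needed because the switching time depends on the pair.

\section{Proof of Theorem~\ref{the:codes}}

\subsection{Scores and parameters}

Given $\by$, the {\em score} of $\bx$ on a set $I$ of positions is
$\sigma_I(\bx)=|I|-4d_I(\bx,\by)=2\ip{\bx}{\by}_I-|I|$, where the subscript denotes
restriction to $I$. The score is additive in $I$ and is at most $|I|$. The triangle
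inequality gives
\begin{equation}\label{eq:pair}
\sigma_I(\bx)+\sigma_I(\bx')\le2\ip{\bx}{\bx'}_I .
\end{equation}
For $|\theta|\le\tau\le1$ define the continuous function
\[
J(\tau,\theta)=\tau\Big(1-H\Big(\frac{\tau-\theta}{4\tau}\Big)\Big),\qquad J(0,0)=0.
\]
A uniform word of length $\tau n$ has score at least $\theta n$ with probability at
most $2^{-nJ(\tau,\theta)}$. By \eqref{eq:tangent}, $J(\tau,\theta)\ge\kappa\theta$,
with equality only if $\theta=(1-4p_0)\tau$.

Put $\sigma_0=1-4p$ and $\gamma=(1-\alpha)/10$. If $\theta\ge\sigma_0$ and
$\tau\ne\alpha$, then $J(\tau,\theta)>C(p)$. By compactness there is $g\in(0,\gamma]$
such that, on the domain of $J$,
\begin{equation}\label{eq:g}
|\tau-\alpha|\ge\gamma\ \text{ and }\ \theta\ge\sigma_0-g
\quad\Longrightarrow\quad J(\tau,\theta)\ge C(p)+g .
\end{equation}
If $\sigma_0>0$ we also take $g<\sigma_0$. Let $q\ge8$ be a power of two, and set
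\[
\lambda=g/10,\qquad r=\lambda/32,\qquad \e=rq^{-3/2}/40 .
\]
The constants $\gamma,g,\lambda,r$ depend only on $p$, and
\begin{equation}\label{eq:small}
2\lambda+r+9\e<g/4,\qquad 2r+18\e<\lambda/8 .
\end{equation}
We build a code of rate $R=C(p)+\e$ with error probability $O(1/q)+o(1)$ against budget
$(p+\e)n$. Throughout, $q$ is fixed and $n\to\infty$. We suppress the rounding of
lengths. It affects $n^{o(1)}$ positions, and the comparisons of scores below have
slack linear in $n$.

\subsection{The code}

A codeword consists of $k$ {\em chunks} of length $\xi n$, two {\em key blocks} of
length $\lambda n$, and a {\em label} of length $rn$. Here $k=\lceil1/\e\rceil$ and
$\xi=(1-2\lambda-r)/k\le\e$. Let $\tau_i=i\xi$, and let $i_1$ be the least index with
$\tau_{i_1}\ge\alpha+\gamma$. The order of transmission is
\[
\text{chunks }1,\dots,i_1;\quad\text{first key block};\quad
\text{chunks }i_1+1,\dots,k;\quad\text{second key block};\quad\text{label}.
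\]
Let $Q$ be the set of positions of chunks $i_1+1,\dots,k$. By \eqref{eq:small},
$|Q|\ge8\gamma n$.

Each key block has a uniformly random {\em root key} in $\F_q^2$. We regard the first
root key as a point $e$. We regard the second, $(a,b)$, as the line
$S=\{(t,at+b):t\in\F_q\}$. A {\em candidate} is a message together with a value for
all of Alice's randomness. It determines a codeword.

\medskip\noindent{\bf Chunks.}
Chunk $i$ is $f_i(u,s_i,e_i)$, for maps $f_i$ fixed below. The secrets $s_i\in[n^2]$
are independent and uniform. We set $e_i=(0,0)$ for $i\le i_1$ and $e_i=e$ for $i>i_1$.
For $0\le i\le k$ define the threshold
\[
\theta_i=\begin{cases}\sigma_0+3\e&\text{if }|\tau_i-\alpha|<\gamma,\\
\sigma_0-g&\text{otherwise.}\end{cases}
\]
Note that $\theta_0>0$, that $\theta_k=\sigma_0-g$, and that $\theta_i\ge-\tau_i$.

Let $\cL_i(\by)$ be the set of messages having a candidate whose score on chunks
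$1,\dots,i$ is at least $\theta_in$. Let $\cE(\by)$ be the set of points $e$ of the
candidates that have message in $\cL_k(\by)$ and satisfy $\ip{\bx}{\by}_Q\ge|Q|/4$.
Thus $\cL_i$ depends only on the first $i$ received chunks, and $\cE$ only on the $k$
received chunks. Say that $(i,u,s,e)$ is {\em close} to $u'$ if
$\ip{f_i(u,s,e)}{f_i(u',s',e')}>\e\xi n$ for some $s',e'$.

\begin{claim}\label{c:chunks}
For large $n$ there are maps $f_i$ such that:
\begin{enumerate}
\item $|\cL_i(\by)|\le\lceil2/\e\rceil$ for all $i$ and $\by$;
\item $|\cE(\by)|\le\lceil4/g\rceil\lceil8/\gamma\rceil$ for all $\by$;
\item for all $i$, $e$ and $u\ne u'$, at most $n$ values $s$ make $(i,u,s,e)$ close
to $u'$.
\end{enumerate}
\end{claim}
\begin{pf}
Choose all values of the $f_i$ independently and uniformly. If $\theta_i>\tau_i$ then
$\cL_i$ is empty. Otherwise $J(\tau_i,\theta_i)\ge R+\e$, by \eqref{eq:g} or because
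$3\kappa>2$. There are $\poly(n)$ choices of $(s_1,\dots,s_k,e)$. So for fixed $\by$,
messages enter $\cL_i(\by)$ independently, each with probability at most
$\poly(n)2^{-(R+\e)n}$. The list has $L$ or more members with probability at most
$(\poly(n)2^{-\e n})^L$. A union bound over $i$ and $\by$ gives 1). Since
$J(\tau_k,\theta_k)\ge R+g/2$, the same argument gives $|\cL_k(\by)|\le\lceil4/g\rceil$.

Fix $u$ and $\by$. For each $e$, the probability that some secrets give
$\ip{\bx}{\by}_Q\ge|Q|/4$ is at most $\poly(n)\exp(-\gamma n/4)$, by Hoeffding's
inequality. These events are independent for distinct $e$. Hence
$\lceil8/\gamma\rceil$ of them occur with probability at most $\poly(n)\exp(-2n)$.
There are at most $4^n$ pairs $(u,\by)$, which gives 2).

For 3), fix the values $f_i(u',\cdot,\cdot)$. Each $s$ is independently close with
probability $2^{-\Omega(n)}$. So $n$ of them are close with probability
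$2^{-\Omega(n^2)}$, and a union bound applies.
\end{pf}

\noindent{\bf The label.}
The label is the word $\Lambda(e,S)$ of the next claim.

\begin{claim}\label{c:label}
For large $n$ there are words $\Lambda(e,S)\in\{\pm1\}^{rn}$ such that
$\ip{\Lambda(e,S)}{\Lambda(e',S')}\le-10\e n$ whenever $e\ne e'$, $S\ne S'$,
$e\notin S'$ and $e'\notin S$.
\end{claim}
\begin{pf}
In $\mathbb{R}^{q^2}$ let $v_e=\one_{\{e\}}-q^{-2}\one$ and
$v_S=q^{-1/2}(\one_S-q^{-1}\one)$. These have norm at most $1$, and $v_e+v_S\neq0$.
Under the stated conditions,
\[
\ip{v_e}{v_{e'}}=-q^{-2},\qquad
\ip{v_S}{v_{S'}}=\frac{|S\cap S'|-1}{q}\le0,\qquad
\ip{v_e}{v_{S'}}=\ip{v_{e'}}{v_S}=-q^{-3/2}.
\]
So the cosine of the angle between $v_e+v_S$ and $v_{e'}+v_{S'}$ is at most
$-q^{-3/2}/2$. Let the bits of $\Lambda(e,S)$ be the signs of the inner products of
$v_e+v_S$ with $rn$ independent standard Gaussian vectors. For vectors with cosine $t$,
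the product of the two signs has mean $\frac2\pi\arcsin t$~\cite{GW}. Here this is at
most $-q^{-3/2}/\pi$. The number of labels is fixed. By the law of large numbers, with
probability $1-o(1)$ all the relevant inner products are at most
$-rnq^{-3/2}/4=-10\e n$.
\end{pf}

\noindent{\bf Key blocks.}
Let $q_j=q^{2^j}$, and let $D=O(\log\log n)$ be least with $q_D\ge n^2$. Identify each
message $u$ with a distinct polynomial $P_u$ over $\F_{q_D}$ of degree less than $n$.
Just before the first key block, Alice draws $\zeta\in\F_{q_D}$ uniformly and forms the
{\em digest} $z=(\zeta,P_u(\zeta))$. Both blocks use this digest, and they have
independent keys.

Take an ordered tree of depth $D$ in which each node of depth $j<D$ has $2^{j+1}$
children. Its $n^{o(1)}$ leaves, from left to right, divide a block into equal
{\em slots}. Each node $w$ of depth $j+1$ that is not a last child receives an
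independent uniform {\em key} $(a_w,b_w)\in\F_{q_j}^2$. The {\em value} $\val(w)$ of a
leaf is $z$. The value of an internal node is the list of its children's keys. The
root has two children, so its value is a single element of $\F_q^2$. This is the root
key.

An element of $\F_{q_{j+1}}$ can be written as two elements of $\F_{q_j}$. Thus a value
at depth $j+1$ can be written, with padding, as a vector $v$ of $2^{j+4}$ elements of
$\F_{q_j}$. Its {\em tag} under the key of $w$ is
\[
\mac_w(v)=b_w+\sum_{l=1}^{2^{j+4}}v_l\,a_w^{\,l}.
\]
A node $w$ is {\em pending} at a slot if the slot lies in the subtree of a later
sibling of $w$. The {\em content} of a slot consists of $z$ and the pairs
$(\val(w),\mac_w(\val(w)))$ for all pending $w$, in a fixed order.

Contents have $\poly(\log n)$ bits, while slots have length $\ell=n^{1-o(1)}$. Alice
sends each content using a fixed code of length $\ell$ in which distinct words have
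inner product at most $\e\ell$. A random code has this property.

A possible content is {\em visible} in a slot if its word has inner product at least
$\ell/4$ with $\by$ there. If $L$ contents are visible, Cauchy--Schwarz applied to the
sum of their words gives $L^2/16\le L+\e L^2$. Hence $L\le32$.

A slot is {\em forged against} a candidate if some visible content has, in the position
of some pending $w$, a pair $(v,t)$ with $v\ne\val(w)$ and $t=\mac_w(v)$. Here $\val$
and $\mac$ are those of the candidate.

\subsection{The decoder and its analysis}

A candidate with message $u$, codeword $\bx$ and line $S$ is {\em plausible} if:
\begin{itemize}
\item[(P1)] $d(\bx,\by)\le(p+\e)n$;
\item[(P2)] for all $i<j$, the tuple $(j,u,s_j,e_j)$ is close to no
$u'\in\cL_i(\by)\setminus\{u\}$;
\item[(P3)] $P_u(\zeta)\ne P_{u'}(\zeta)$ for all $i\le i_1$ and
$u'\in\cL_i(\by)\setminus\{u\}$;
\item[(P4)] in each key block, at most $1/16$ of the slots are forged against it;
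\item[(P5)] $S\cap\cE(\by)=\emptyset$.
\end{itemize}
Bob outputs the message of any plausible candidate, and fails if there is none. We
first show that Alice's candidate is usually plausible.

\begin{claim}\label{c:true}
For every message and every causal strategy with budget $(p+\e)n$, Alice's candidate is
plausible with probability at least $1-M/q-O(1/n)$, where
$M=2^{16}+\lceil4/g\rceil\lceil8/\gamma\rceil$.
\end{claim}
\begin{pf}
Fix $u$ and Calvin's randomness. Condition (P1) always holds. For $j>i$, causality
makes $s_j$ independent of $(\cL_i(\by),e_j)$. For $i\le i_1$ it makes $\zeta$
independent of $\cL_i(\by)$. By Claim~\ref{c:chunks} and the bound on the degree of
$P_u-P_{u'}$, conditions (P2) and (P3) fail with probability $O(1/n)$. Likewise $S$ is
independent of $\cE(\by)$, and it contains any given point with probability $1/q$.
So (P5) fails with probability at most $\lceil4/g\rceil\lceil8/\gamma\rceil/q$.

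For (P4), fix a slot and a node $w$ of depth $j+1$ pending there. The key of $w$ occurs
only in the value of its parent. Nothing sent uses that value until all slots below the
parent are over. So the transmission up to the end of our slot depends on $(a_w,b_w)$
only through $t_w=\mac_w(\val(w))$.

Condition on $t_w$ and on all of Alice's randomness other than $(a_w,b_w)$. This fixes
the visible contents of the slot, while $a_w$ remains uniform because $b_w$ masks it.
For a given pair $(v,t)$ with $v\ne\val(w)$, the equation $t=\mac_w(v)$ reads
\[
t-t_w=\sum_{l\ge1}\big(v_l-\val(w)_l\big)a_w^{\,l},
\]
which has at most $2^{j+4}$ solutions $a_w$. At most $2^{j+1}$ nodes of depth $j+1$ are
pending, and $q_j\ge8^jq$. The slot is therefore forged with probability at most
\[
32\sum_{j\ge0}\frac{2^{j+1}2^{j+4}}{q_j}\le\frac{2^{11}}q .
\]
By Markov's inequality, each of the two blocks violates (P4) with probability at most
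$2^{15}/q$.
\end{pf}

The rest of the proof is deterministic. Given two candidates, call a slot {\em dark} if
neither of their contents is visible in it.

\begin{claim}\label{c:tree}
Suppose two candidates satisfy (P4) and have different digests. If at most $1/8$ of the
slots of a key block are dark, then their root keys in that block differ.
\end{claim}
\begin{pf}
Say that a node {\em agrees} if it has the same value in both candidates. No leaf
agrees. Call a slot {\em exposed} if some pending node has the same key in both
candidates but does not agree. We show that below an agreeing node of depth $j$, the
fraction of exposed slots is at least $\phi_j=\prod_{i=j}^{D-1}(1-2^{-i-1})$.

Use downward induction on $j$. The keys of the node's children are the same in both
candidates. If all children agree, the induction hypothesis applies to each.
Otherwise let $w$ be the first child that does not agree. The induction hypothesis
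applies to the earlier children, if any. All slots in the subtrees of the later children
are exposed by $w$. So the fraction is at least $(1-2^{-j-1})\phi_{j+1}=\phi_j$, where
$\phi_D=1$.

Suppose the root agrees. Since $\phi_0>1/4$, more than $1/8$ of the slots are exposed
and not dark. In such a slot one candidate's content is visible, and this makes the
slot forged against the other. So more than $1/16$ of the slots are forged against one
of the two, contrary to (P4).
\end{pf}

\begin{claim}\label{c:unique}
For every $\by$, all plausible candidates have the same message.
\end{claim}
\begin{pf}
Suppose two plausible candidates have messages $u\ne u'$ and codewords $\bx,\bx'$.
By (P1), each has total score at least $(\sigma_0-4\e)n$. By \eqref{eq:small}, each
then has score at least $\theta_kn$ on the $k$ chunks. So $u,u'\in\cL_k(\by)$.

Let $i$ be the first index at which one of the two candidates has score at least
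$\theta_in$ on chunks $1,\dots,i$. Then $i\ge1$, and by symmetry we may assume
$u'\in\cL_i(\by)$. By (P2), $\bx$ and $\bx'$ have inner product at most $\e\xi n$ on
each later chunk. Let $W$ be the set of all positions outside chunks $1,\dots,i$. By
the minimality of $i$, both scores on those chunks are at most $(\theta_{i-1}+\e)n$.
Hence
\begin{equation}\label{eq:rest}
\sigma_W(\bx),\ \sigma_W(\bx')\ \ge\ (\sigma_0-\theta_{i-1}-5\e)n .
\end{equation}

Suppose first that $\theta_{i-1}=\sigma_0-g$. The two scores in \eqref{eq:rest} sum to
at least $2(g-5\e)n$. By \eqref{eq:pair} they sum to at most $2(\e+2\lambda+r)n$. This
contradicts \eqref{eq:small}.

Thus $\theta_{i-1}=\sigma_0+3\e$. It follows that $i\le i_1$, that
$\tau_{i_1}-\tau_i\le2\gamma$, and that both scores in \eqref{eq:rest} are at least
$-8\e n$. By (P3) the two digests differ, so the two contents differ in every slot.
A dark slot contributes at most $-\ell$ to the sum of the two scores. By
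\eqref{eq:pair}, the other slots and the chunks in $W$ contribute at most $2\e n$ in
all. Let $n_{\rm dark}$ be the total length of the dark slots, and let
$\Lambda,\Lambda'$ be the two labels. We obtain
\begin{equation}\label{eq:balance}
n_{\rm dark}-2\ip{\Lambda}{\Lambda'}\le18\e n .
\end{equation}
In particular $n_{\rm dark}\le(2r+18\e)n<\lambda n/8$. Claim~\ref{c:tree} gives
$e\ne e'$ and $S\ne S'$.

Next, $Q\subseteq W$ and $|W\setminus Q|\le(2\gamma+2\lambda+r)n$. So each codeword has
score at least $-3\gamma n>-|Q|/2$ on $Q$. That is, its inner product with $\by$ on $Q$
exceeds $|Q|/4$. Hence $e,e'\in\cE(\by)$, and (P5) gives $e\notin S'$ and $e'\notin S$.
Claim~\ref{c:label} now gives $-2\ip{\Lambda}{\Lambda'}\ge20\e n$, contradicting
\eqref{eq:balance}.
\end{pf}

By Claims~\ref{c:true} and~\ref{c:unique}, Bob errs with probability at most
$M/q+O(1/n)$. Let $q$ be the least power of two with $q\ge2M/\eta$. For large $n$ the
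error probability is at most $\eta$, and $\e\ge\frac r{40}(\eta/4M)^{3/2}$. Both $r$ and
$M$ depend only on $p$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{the:attack}}

The notation of the previous section is no longer in force. We write $A\lesssim B$ if
$A$ is at most an absolute constant times $B$. The main step is the following
strengthening of the Plotkin argument.

\begin{lemma}\label{lem:main}
Let $0<\eta\le1/100$, $\e>0$ and $m\ge12/\eta$, and let $B\ge(1/4+\e)m$ be an integer.
Let $\omega=(u,\bx)$ have any finitely supported distribution, with $\bx\in\{\pm1\}^m$.
Suppose that two independent copies have the same $u$ with probability at most
$\eta^2$. Suppose also that a deterministic decoder $h$ recovers $u$ with error
probability at most $\eta$ against every causal strategy with budget $B$.
Then $\e\lesssim\eta^{3/2}$.
\end{lemma}

\subsection{Reduction to Lemma~\ref{lem:main}}

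Suppose a code has error probability at most $\eta=c'(\delta+\rho)^{2/3}$, with $c'$
small enough that $\eta\le1/300$. Make its decoder deterministic, so that the error
probability is at most $2\eta$. Put
\[
\alpha'=\alpha+(1-\alpha)\delta/2,\qquad \ell=\lfloor\alpha'n\rfloor,\qquad m=n-\ell .
\]
Calvin flips each of the first $\ell$ bits independently with probability $p_0$. With
probability $1-o(1)$ he has at least $B=\lfloor(p+\rho)n-p_0\ell-n^{2/3}\rfloor$ flips
left. He gives up if this reserve would be touched. By \eqref{eq:alpha}, for large $n$,
\[
B\ge(1/4+\e)m,\qquad\text{where }\ \e=\rho+(1-\alpha)(1/4-p_0)\delta/3 .
\]

Consider the experiment in which Calvin never gives up. Given $\by^\ell$, let $\omega$
consist of the message and the last $m$ bits of the codeword. Let $\eta(\by^\ell)$ be
the largest conditional error probability attainable by a causal strategy on these bits
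with budget $B$. Then $\E\,\eta(\by^\ell)\le2\eta+o(1)$.

Also $\ell(1-H(p_0))\le(C(p)+\delta/2)n$. The strong converse~\cite{Wolf} says that at
any fixed rate above the capacity of a binary symmetric channel, the best average
success probability tends to zero. It applies to probabilistic encoders, since for a
fixed decoder one may keep the best codeword of each message. So
$\E\max_u\Pr[u\mid\by^\ell]=o(1)$.

By Markov's inequality, for large $n$ some $\by^\ell$ has both
$\eta(\by^\ell)\le3\eta$ and $\max_u\Pr[u\mid\by^\ell]\le(3\eta)^2$.
Lemma~\ref{lem:main}, with $3\eta$ in place of $\eta$, gives
$\e\lesssim(c')^{3/2}(\delta+\rho)$. This is false if $c'$ is small enough in terms of
$p$. It remains to prove the lemma.

\subsection{Calvin's strategies}

Below, $\omega=(u,\bx)$, $\omega'=(u',\bx')$ and $\tilde\omega$ are independent copies.
For a function $A$ of two copies, $A^{\sf T}(\omega,\omega')=A(\omega',\omega)$. For
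$0\le s\le m$, let $d_s$ be the distance between $\bx^s$ and $\bx'^s$, and put
\[
K_s=\frac1m\sum_{i\le s}x_ix_i'=\frac{s-2d_s}m,\qquad K=K_m .
\]
For any real function $g$ and any positions $i,l$, we have
\begin{equation}\label{eq:psd}
\E\big[g(\omega)g(\omega')\,x_ix_i'\big]\ge0,\qquad
\E\big[g(\omega)g(\omega')\,x_ix_i'x_lx_l'\big]\ge0,
\end{equation}
since both expectations are squares.

Let $\pi_s(\bx,\bx')$ be obtained from $\bx$ by flipping the first $\min\{B,d_s\}$
positions at which it differs from $\bx'$. Its $i$th bit depends only on $\bx^i$ and
$\bx'^i$. Define
\begin{align*}
N_s(\omega,\omega')&=\one\big[h(\pi_s(\bx,\bx'))\ne u\big],\\
L_s(\omega,\omega')&=\one\big[h(\pi_s(\bx',\bx))\ne u\ \text{ and }\
d(\pi_s(\bx',\bx),\bx)\le B\big],\\
D_s&=N_sN_s^{\sf T}+L_sL_s^{\sf T}+\one[u=u'].
\end{align*}
Thus $N_s$ and $L_s$ record the success of two attacks on $\omega$, which show the fake
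word $\bx'$ early and late respectively. In the second, Calvin stops flipping if his
budget runs out. Note that $N_s(\omega,\omega')$ depends on $\omega'$ only through
$\bx'^s$. We abbreviate $L=L_m$.

\begin{claim}\label{c:product}
For all $s$, we have $\E N_s\le\eta$, $\E L_s\le\eta$ and $\E D_s\le3\eta^2$.
\end{claim}
\begin{pf}
Let $A$ be $N_s$ or $L_s$. Let $W_m(\bx,\bx')$ be its average over $u$ given $\bx$,
which is defined for every word $\bx'$. Define backwards
\[
W_{i-1}(\bx^{i-1},\bx'^{\,i-1})=
\E\Big[\max_{x_i'}W_i(\bx^i,\bx'^{\,i})\ \Big|\ \bx^{i-1}\Big].
\]
Then $W_0$ is the success probability of the attack when Calvin chooses each $x_i'$
optimally after seeing $\bx^i$. This strategy is causal, so $\E A\le W_0\le\eta$.

For independent copies, the bits $x_i$ and $x_i'$ are conditionally independent given
the two prefixes of length $i-1$. Bounding each factor by its maximum over the other
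copy's bit gives $\E[W_iW_i^{\sf T}]\le\E[W_{i-1}W_{i-1}^{\sf T}]$. Hence
$\E[AA^{\sf T}]=\E[W_mW_m^{\sf T}]\le W_0^2\le\eta^2$.
\end{pf}

We use switching times that recede geometrically from the midpoint. For $j\ge0$ put
\[
t_j=(3/2)^j\eta,\qquad s_j=\max\{0,\lfloor(1/2-t_j)m\rfloor\}.
\]
The {\em index} of a pair $(\omega,\omega')$ is the least $j$ with $d_{s_j}\le B$.

\begin{claim}\label{c:cover}
For every pair, and for every $j$ with $s=s_j$,
\begin{align}
\one[K\ge-4\e]&\le L+L^{\sf T}+D_m,\label{eq:outer}\\
K&\le N_s+N_s^{\sf T}+D_s+|K_s|+2t_j .\label{eq:inner}
\end{align}
Moreover, a pair of index $j\ge1$ has $K_{s_j}\le-t_j/4$.
\end{claim}
\begin{pf}
For any $s$, the distance from $\pi_s(\bx,\bx')$ to $\bx'$ is $\max\{d_m-B,d_m-d_s\}$.
Suppose this is at most $B$ and $u\neq u'$. The decoder cannot output both $u$ and $u'$
on that word, so $N_s+L_s^{\sf T}\ge1$. By symmetry $N_s^{\sf T}+L_s\ge1$. It follows
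that whenever $d_m\le2B$ and $d_m-d_s\le B$,
\[
L_s+L_s^{\sf T}+D_s\ge1\qquad\text{and}\qquad N_s+N_s^{\sf T}+D_s\ge1 .
\]
Since $K\ge-4\e$ implies $d_m\le2B$, taking $s=m$ gives \eqref{eq:outer}. The display
also gives \eqref{eq:inner} when $K>0$ and $d_m-d_s\le B$. The case $K\le0$ is trivial.
If $d_m-d_s>B\ge m/4$, then $K-K_s<1/2-s/m\le2t_j$, so \eqref{eq:inner} holds again.

For a pair of index $j\ge1$ we have $d_{s_{j-1}}>m/4$, and so
$K_{s_{j-1}}<-t_{j-1}$. Therefore
$K_{s_j}\le-t_{j-1}+(t_j-t_{j-1})+1/m\le-t_j/4$, using $1/m\le\eta/12$.
\end{pf}

We next discard those $\omega$ that are unusually easy to attack.

\begin{claim}\label{c:regular}
There is a set $G_0$ of probability at least $3/4$ such that:
\begin{enumerate}
\item for all $\omega\in G_0$ and $j\ge0$, we have
$\E_{\omega'}N_{s_j}(\omega,\omega')\le32(j+1)^2\eta$ and
$\E_{\omega'}D_{s_j}(\omega,\omega')\le96(j+1)^2\eta^2$;
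\item if $a$ is the length-$s$ prefix of a member of $G_0$, then
$\E_\omega[L(\omega,\omega')\mid\bx^s=a]\le8\eta$ for every $\omega'$ with
$d(a,\bx'^s)\le B$.
\end{enumerate}
\end{claim}
\begin{pf}
By Claim~\ref{c:product} and Markov's inequality, the $\omega$ that violate 1) have
probability at most $\frac1{16}\sum_{j\ge0}(j+1)^{-2}<1/8$.

Call a prefix $a$ {\em weak} if, conditioned on it, some causal strategy with budget
$B$ that leaves $a$ unchanged causes an error with probability above $8\eta$. Calvin
may wait for the first weak prefix and then use that strategy. So $\bx$ has a weak
prefix with probability at most $1/8$. Let $G_0$ consist of the $\omega$ that satisfy
1) and have no weak prefix. If $d(a,\bx'^s)\le B$ and $\bx^s=a$, then $\pi_m(\bx',\bx)$
begins with $a$. This gives 2).
\end{pf}

\subsection{Bounding the positive correlations}

For $G\subseteq G_0$, let $G^s$ be the set of $\omega$ that share their length-$s$
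prefix with a member of $G$. Define
\[
X(G)=\E\big[K^+\,\one[\omega,\omega'\in G]\big],\qquad
F(G)=\max\Big\{\eta,\ \max_{s\le m/2}
\big(\E\big[K_s^2\,\one[\omega,\omega'\in G^s]\big]\big)^{1/2}\Big\}.
\]
We seek a large $G$ with $X(G)\lesssim\eta^{3/2}$. The quantity $F(G)\in[\eta,1]$
controls how much the switching time fluctuates. We first bound $X$ in terms of $F$.
Let $\Gamma_j(\omega,\omega')$ be the indicator of the event that
$\omega,\omega'\in G$, $K>0$, $L(\omega,\omega')=1$, and the pair has index $j$.

\begin{claim}\label{c:X}
Let $G\subseteq G_0$ and $F=F(G)$. Then $\E\Gamma_j\lesssim\eta F^2/t_j^2$ for all $j$,
and $X(G)\lesssim\sqrt\eta\,F$.
\end{claim}
\begin{pf}
Fix $j$ and write $s=s_j$. Let $A(\omega,\omega')$ indicate that
$\omega,\omega'\in G^s$ and, if $j\ge1$, that $K_s\le-t_j/4$. This depends only on the
two prefixes of length $s$. We have $\E A\le16F^2/t_j^2$, by Markov's inequality for
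$j\ge1$ and because $F\ge t_0$ for $j=0$. Claims~\ref{c:cover} and~\ref{c:regular} give
\begin{equation}\label{eq:late}
\E\big[\Gamma_j(\omega,\omega')\ \big|\ \bx^s,\omega'\big]
\le8\eta\,A(\omega,\omega').
\end{equation}
So $\mu:=\E\Gamma_j\lesssim\eta F^2/t_j^2$.

Since $\bx'/\sqrt m$ is a unit vector, Cauchy--Schwarz gives
\[
\big(\E[\Gamma_jK]\big)^2
\le\E_{\omega'}\Big\|\E_\omega\big[\Gamma_j(\omega,\omega')\,\bx/\sqrt m\,\big]\Big\|^2
=\E\big[\Gamma_j(\omega,\omega')\,\Gamma_j(\tilde\omega,\omega')\,
K(\tilde\omega,\omega)\big].
\]
Bound $K(\tilde\omega,\omega)$ by \eqref{eq:inner}, and consider the terms in turn.
\begin{itemize}
\item The term $N_s(\tilde\omega,\omega)$ depends on $\omega$ only through $\bx^s$. By
\eqref{eq:late} we may replace $\Gamma_j(\omega,\omega')$ by $8\eta$. We then average
over $\omega$, using $\tilde\omega\in G_0$. The contribution is
$\lesssim(j+1)^2\eta^2\mu$. The transposed term is symmetric.
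\item For $D_s$, replace $\Gamma_j(\omega,\omega')$ by $1$ and average over $\omega$.
The contribution is again $\lesssim(j+1)^2\eta^2\mu$.
\item For $|K_s|$, apply \eqref{eq:late} to both factors. The contribution is at most
\[
64\eta^2\,\E\big[A(\omega,\omega')A(\tilde\omega,\omega')\,|K_s(\tilde\omega,\omega)|\big]
\le64\eta^2(\E A)^{1/2}F .
\]
\item By \eqref{eq:late}, the constant $2t_j$ contributes at most $16t_j\eta\mu$.
\end{itemize}
As $(j+1)^2\eta\lesssim t_j$, each contribution is $\lesssim\eta^2F^2/t_j$. Finally,
\eqref{eq:outer} and Claim~\ref{c:product} give
\[
X(G)\le2\sum_{j\ge0}\E[\Gamma_jK]+3\eta^2
\lesssim\sum_{j\ge0}\frac{\eta F}{\sqrt{t_j}}+\eta^2\lesssim\sqrt\eta\,F .
\]
\end{pf}

This bound on $X$ in turn improves $F$, once we pass to a slightly smaller set.

\begin{claim}\label{c:F}
For every $G\subseteq G_0$ and $\beta\in(0,1]$ there is $G'\subseteq G$ with
$\Pr[G\setminus G']\le2\beta$ and
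$F(G')\lesssim\beta^{-5/4}\eta^{1/4}F(G)^{3/4}$.
\end{claim}
\begin{pf}
Write $F=F(G)$. Let $k$ be least with $t_k\ge\sqrt F$, and put $s=s_k$. Then
$t_k\le\frac32\sqrt F$. The function
\[
Z=D_m+\sum_{j>k}(\Gamma_j+\Gamma_j^{\sf T})
\]
is symmetric and nonnegative. By Claims~\ref{c:product} and~\ref{c:X},
$\E Z\lesssim\eta F$. Let $\Delta=\E Z/\beta$, and let $G_1$ consist of the
$\omega\in G$ with $\E_{\omega'}Z\le\Delta$. Then $\Pr[G\setminus G_1]\le\beta$. Write
$g=\one[\omega\in G_1]$ and $g'=\one[\omega'\in G_1]$. By \eqref{eq:psd} we have
$\E[gg'K]\ge0$, and so
\begin{equation}\label{eq:L1}
\E\big[gg'|K|\big]\le2X(G)\lesssim\sqrt\eta\,F .
\end{equation}

For prefixes $a,a'$ of length $s$, put
\[
v(a)=\E\big[g\,\bx/\sqrt m\ \big|\ \bx^s=a\big],\qquad
\bar K(a,a')=\ip{v(a)}{v(a')}=\E[gg'K\mid a,a'],\qquad
\bar Z(a,a')=\E[gg'Z\mid a,a'].
\]
On $G\times G$, inequality \eqref{eq:outer} gives
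$K\le(L+L^{\sf T})\one[d_s\le B]+Z$. By part 2) of Claim~\ref{c:regular},
\begin{equation}\label{eq:Kbar}
\bar K\le16\eta+\bar Z .
\end{equation}

We now bound the entries of $\bar K$ of large absolute value. Fix $a$ and a sign
$\chi\in\{\pm1\}$, and let $w=\sqrt{32\eta}$. Let $f(a')=\chi\bar K(a,a')$ if this
exceeds $w$, and let $f(a')=0$ otherwise. Then $f\ge0$ and $\E f\le\E f^2/w$. Since
$\|v(a)\|\le1$, we have $\E f^2=\chi\ip{v(a)}{\E[fv]}\le\|\E[fv]\|$. The function
$\bar Z$ is symmetric and nonnegative, with row averages at most $\Delta$. So
\eqref{eq:Kbar} gives
\[
(\E f^2)^2\le\E\big[f(a')f(a'')\bar K(a',a'')\big]
\le16\eta(\E f)^2+\Delta\,\E f^2\le\tfrac12(\E f^2)^2+\Delta\,\E f^2 .
\]
Hence $\E f^2\le2\Delta$. Adding the two signs, and using \eqref{eq:L1} for the
remaining entries, we obtain
\begin{equation}\label{eq:L2}
\E\bar K^2\le w\,\E|\bar K|+4\Delta\lesssim\eta F/\beta .
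\end{equation}

Let $s^*=\lfloor m/2\rfloor$, so that $|K_{s^*}-K_s|\le2t_k$. For every $s'\le s^*$,
\[
\E[gg'K_{s'}^2]\le\E[gg'K_{s^*}K]
\le\E[K_s\bar K]+2t_k\,\E\big[gg'|K|\big]
\lesssim\beta^{-1/2}\eta^{1/2}F^{3/2}.
\]
The first inequality follows from \eqref{eq:psd}. For the last, $\bar K$ vanishes
outside $G^s\times G^s$, so $\E[K_s\bar K]\le F(\E\bar K^2)^{1/2}$, and we apply
\eqref{eq:L1} and \eqref{eq:L2}.

Let $G'$ consist of the $\omega\in G_1$ all of whose prefixes $a$, of every length,
satisfy $\Pr[G_1\mid a]\ge\beta$. Conditioning on the first prefix that violates this
shows that $\Pr[G_1\setminus G']\le\beta$. Moreover,
\[
\E\big[K_{s'}^2\,\one[\omega,\omega'\in(G')^{s'}]\big]
\le\beta^{-2}\,\E[gg'K_{s'}^2]\lesssim\beta^{-5/2}\eta^{1/2}F^{3/2}.
\]
Since also $\eta\le\eta^{1/4}F^{3/4}$, the claim follows.
\end{pf}

We can now prove Lemma~\ref{lem:main}. Starting from $G_0$, apply Claim~\ref{c:F}
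repeatedly with $\beta=2^{-i-3}$, for $i=I,I-1,\dots,1$ in that order. The total loss
of probability is at most $1/4$, so the final set $G$ has probability at least $1/2$.
Step $i$ replaces $\log(F/\eta)$ by at most $\frac34\log(F/\eta)+O(i)$. Therefore
\[
\log\frac{F(G)}\eta\le\Big(\frac34\Big)^I\log\frac1\eta
+\sum_{i\ge1}\Big(\frac34\Big)^{i-1}O(i),
\]
which is bounded by an absolute constant when $I$ is large. Claim~\ref{c:X} now gives
$X(G)\lesssim\eta^{3/2}$.

By \eqref{eq:outer} and Claim~\ref{c:product},
$\Pr[K\ge-4\e]\le2\eta+3\eta^2\le1/8$. So with probability at least $1/8$, both copies
lie in $G$ and $K<-4\e$. By \eqref{eq:psd},
\[
0\le\E\big[K\,\one[\omega,\omega'\in G]\big]\le X(G)-\e/2 .
\]
Hence $\e\lesssim\eta^{3/2}$. This proves the lemma and the theorem.
\hfill$\blacksquare$

\section{Conclusions}

For $p_0<p\le1/4$ and probabilistic encoders, the optimal error probability against a
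causal jammer does not jump at capacity. It grows as the $2/3$ power of the excess
rate. The same power governs the trade-off between the error probability and the
excess of $p$ over $1/4$.

Our constants are small and we have not tried to optimize them. We do not know whether
$(C_\eta(p)-C(p))/\eta^{3/2}$ has a limit as $\eta\to0$. Theorem~\ref{the:attack}
applies to deterministic encoders, but the codes of Theorem~\ref{the:codes} use private
randomness throughout, and we have not determined the optimal error probability without
it. Finally, our decoder searches over all candidates. It would be useful to obtain the
same trade-off with efficient encoding and decoding.

\end{document}
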